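# Robust Controllability of Quantum Systems on the Lie Group $SU(1,1)$ under Small Smooth Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a right invariant bilinear system whose Hamiltonians depend smoothly on unknown parameters. We call it robustly controllable if, on some fixed ball of parameter values, parameter-independent controls approximate every $C^1$ family of group elements arbitrarily well in the $C^1$ norm. For simple matrix groups with a compact Cartan subgroup, including $SU(1,1)$, $Sp(2n,\mathbb R)$ and $SU(n)$, this is proved to hold if and only if the propagator and its first derivatives at the nominal parameter are jointly controllable. The drift and the set of control values are arbitrary. For a controllable nominal system on $SU(1,1)$ or $Sp(2n,\mathbb R)$, the only obstruction is a parameter direction along which all elliptic rotation angles have nonnegative derivative. For one unbounded input on $SU(1,1)$, the criterion reduces to the signs of three derivatives. Examples show that the ball must in general be small, and that Lipschitz dependence on the parameters is not enough.

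## I. INTRODUCTION

Controllability of a right invariant system on a compact Lie group is decided by the Lie algebra rank condition [1]. On a noncompact group the drift may be irreversible, and more is needed. Wu, Li, Zhang and Tarn [2] proved that a single-input system on $SU(1,1)$, with linearly independent drift and control terms, is controllable exactly when some constant control makes its Hamiltonian elliptic. Sufficient conditions for several modes, and the reachable sets of unstable single modes, were later studied in [3, 4].

These results assume that the Hamiltonian is known exactly. In a parametric amplifier or a condensate, however, the frequencies and couplings are uncertain, and one pump acts on a whole band of modes. The purpose of this article is to decide when such a continuum of systems can be controlled by one field. We consider

$$\dot X=F(\theta,u(t))X,\qquad F(\theta,u)=A(\theta)+\sum_{l=1}^r u_lB_l(\theta),\qquad X(0)=I. \tag{1}$$

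The parameter $\theta\in\mathbb R^d$ lies near the nominal value $0$, and $A,B_l$ are $C^\infty$. The control is piecewise constant, takes values in a set $U\subseteq\mathbb R^r$, and does not depend on $\theta$.

Ensemble controllability is known for Bloch equations with unbounded controls [5, 6], and for driftless or specially structured families [7, 8]. Adiabatic methods treat a qubit with one bounded control [9]. Composite pulses cancel errors to any prescribed order [10, 11], but the sequences grow with the order. They therefore do not by themselves give a parameter range independent of the accuracy. For oscillators, positivity of the Hamiltonian is known to obstruct dynamical decoupling [12]. We know of no earlier necessary and sufficient condition for general families with drift on a noncompact group.

We prove three results, all concerning $C^1$ approximation on a sufficiently small ball of parameters.

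1. On a simple matrix group with a compact Cartan subgroup, and for any $U$, control of the first order in $\theta$ is equivalent to control with arbitrary accuracy on a fixed ball (Theorem III.6).
2. On these groups, the obstructions for a controllable nominal system are determined completely (Theorem III.7).
3. On $SU(1,1)$ with one unbounded input, they can be read from the type of $B$ and the set of elliptic controls introduced in [2] (Theorem III.10).

The proof uses several existing ideas. Brackets generate functions of the parameter as in [5], and group commutators cancel errors as in [10]. Inverses are replaced by approximate inverses as in [13], and the iteration is of Nash–Moser type [14]. The first order analysis follows the semigroup methods of [15, 16], and its compact case is contained in [15]. The additional observation is that commutators reach higher frequencies in $\theta$ than the leading errors caused by the approximate inverses. A correction can therefore also cancel the error that it introduces.

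Section II fixes the definitions. Section III proves the general criteria and then treats the single-input and multi-input cases. Section IV relates $C^1$ approximation to uniform approximation. Examples are given in Section V and conclusions in Section VI.

## II. PRELIMINARIES

### A. Dynamical Groups and Elliptic Propagators

Throughout, $G$ is a connected closed matrix group with simple Lie algebra $\mathfrak g$. Let $K$ be a maximal compact subgroup and $T$ a maximal torus of $K$. We assume that the Lie algebra $\mathfrak t$ of $T$ is a Cartan subalgebra of $\mathfrak g$.

The following facts are standard [17]. The complexification $\mathfrak g_{\mathbb C}$ is simple. The vectors fixed by $\operatorname{Ad}K$ form a space $\mathbb RZ\subseteq\mathfrak t$. If $Z\ne0$, the group is of *Hermitian type*; examples are $SU(p,q)$ and $Sp(2n,\mathbb R)$. For compact $G$ we have $Z=0$. Fix a $K$-invariant inner product $(\cdot,\cdot)$ on $\mathfrak g$.

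An element of $G$ is *regular elliptic* if it is conjugate to some $t\in T$ for which $\operatorname{Ad}t$ fixes only $\mathfrak t$. These elements form an open set. If $w(\theta)$ is smooth and $w(0)$ is regular elliptic, then near $0$ we can write $w=he^{\sigma}h^{-1}$ with $h\in G$ and $\sigma\in\mathfrak t$ smooth. Differentiation in a direction $\xi\in\mathbb R^d$ gives

$$\operatorname{Ad}(h^{-1})(w^{-1}\partial_\xi w)=\partial_\xi\sigma+(\operatorname{Ad}e^{-\sigma}-1)(h^{-1}\partial_\xi h). \tag{2}$$

We call $\rho_w=(Z,\sigma)$ the *rotation angle* of $w$. Its derivative

$$\partial_\xi\rho_w=\big(Z,\operatorname{Ad}(h^{-1})(w^{-1}\partial_\xi w)\big) \tag{3}$$

does not depend on the choice of $h$, because the normalizer of $T$ lies in $K$.

For $su(1,1)$ we use the $2\times2$ matrices $K_x,K_y,K_z$ of [2], which satisfy

$$[K_x,K_y]=-K_z,\qquad [K_y,K_z]=K_x,\qquad [K_z,K_x]=K_y.$$

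We take them to be orthonormal and put $Z=K_z$. In this basis the invariant form is

$$\langle M,N\rangle=2\operatorname{Tr}(MN)=m_xn_x+m_yn_y-m_zn_z.$$

An element $M$ is elliptic, parabolic or hyperbolic according as $\langle M,M\rangle$ is negative, zero or positive. It is *forward* if $\langle M,M\rangle\le0$ and $m_z\ge0$. An elliptic $M$ is conjugate to $\omega K_z$, where $\omega=\pm\sqrt{-\langle M,M\rangle}$ is positive exactly when $M$ is forward. We call $\omega$ its *signed frequency*.

### B. Robust Controllability and the Reachable Jets

Each control of finite duration determines a propagator $\theta\mapsto X(\theta)$ of (1). These maps form a semigroup $\mathcal S$.

Let $J^k$ be the Lie group of $k$-jets at $0$ of smooth maps $\mathbb R^d\to G$, and let $\Sigma^k$ be the image of $\mathcal S$ in $J^k$. Then $\Sigma^k$ is the reachable set of a right invariant system on $J^k$. The kernel $\mathcal V_k$ of $J^k\to J^{k-1}$ is the vector space of $\mathfrak g$-valued homogeneous polynomials of degree $k$. A first jet is a pair $(w(0),v(w))$, where $v(w)=w(0)^{-1}dw(0)$, and

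$$v(xy)=\operatorname{Ad}(y(0)^{-1})\,v(x)+v(y). \tag{4}$$

**Definition 1:** System (1) is said to be

- *first order controllable* if $\Sigma^1=J^1$;
- *robustly controllable* if $\mathcal S$ is dense in $C^1(\Theta,G)$ for some closed ball $\Theta$ of positive radius centered at $0$;
- *uniformly controllable* on a compact connected set $\Theta$ if every continuous null-homotopic map $\Theta\to G$ is a uniform limit of elements of $\mathcal S$.

Robust controllability implies uniform controllability on a ball. In particular, any fixed gate can then be implemented to any accuracy for all parameters in that ball.

**Definition 2:** A direction $\xi\ne0$ is *trivial* if there is $M\in\mathfrak g$ with $\partial_\xi F(0,u)=[M,F(0,u)]$ for all $u\in U$. When $Z\neq0$, a direction $\xi\ne0$ is *monotone* if $\partial_\xi\rho_w(0)\ge0$ for every $w\in\mathcal S$ with $w(0)$ regular elliptic.

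Along a trivial direction, $v(w)\xi=\operatorname{Ad}(w(0)^{-1})M-M$ for all $w\in\mathcal S$. By (3), trivial directions are monotone.

We use two standard facts about right invariant systems on connected Lie groups [1, 16]. The reachable set has nonempty interior if and only if the rank condition holds. If the rank condition holds and the reachable set is dense, then it is the whole group.

## III. ROBUST CONTROLLABILITY

### A. Properties of the Reachable Jets

**Lemma III.1.** *Let $\mathcal V$ be a closed normal vector subgroup of a Lie group $J$. Let $\Sigma\subseteq J$ be a semigroup with nonempty interior that projects onto $J/\mathcal V$. Then $\Sigma\cap\mathcal V$ has nonempty interior in $\mathcal V$. If no nonzero linear functional is nonnegative on $\Sigma\cap\mathcal V$, then $\Sigma=J$.*

*Proof:* Multiplying an interior point of $\Sigma$ by a suitable element of $\Sigma$ gives an interior point that lies in $\mathcal V$. Hence the additive semigroup $\Sigma\cap\mathcal V$ contains a ball, and therefore contains balls of arbitrarily large radius.

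Under the last hypothesis, finitely many of its elements positively span $\mathcal V$. Their combinations with positive integer coefficients come within a bounded distance of every point. Adding a large ball gives $\mathcal V\subseteq\Sigma$, and so $\Sigma=J$. $\square$

**Lemma III.2.** *If the matrices $F(0,u)$ generate $\mathfrak g$ and no direction is trivial, then the system on $J^1$ satisfies the rank condition.*

*Proof:* The generated Lie algebra $\mathfrak l$ projects onto $\mathfrak g$. Thus $\mathfrak l\cap\mathcal V_1$ is a $\mathfrak g$-submodule of $\mathcal V_1=\operatorname{Hom}(\mathbb R^d,\mathfrak g)$.

Suppose that this submodule is proper. Since $\mathfrak g$ is absolutely irreducible, all its elements vanish at some $\xi\ne0$. Evaluation at $\xi$ then maps $\mathfrak l$ onto the graph of a derivation of $\mathfrak g$. Every derivation is inner, so $\xi$ is trivial, a contradiction. $\square$

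**Lemma III.3.** *If $\Sigma^1=J^1$, then $\Sigma^k=J^k$ for every $k$.*

*Proof:* Let $k\ge2$ and assume $\Sigma^{k-1}=J^{k-1}$. Take $M,N\in\mathfrak g$ and scalar homogeneous polynomials $f_1,f_2$ of degrees $1$ and $k-1$.

The generated Lie algebra contains $f_1M$ and $f_2N$ modulo $\mathcal V_k$, so it contains $f_1f_2[M,N]$. These elements span $\mathcal V_k$. Hence the rank condition holds on $J^k$.

Choose $x_\pm,y_\pm\in\Sigma^k$ equal to $e^{\pm f_1M},e^{\pm f_2N}$ modulo $\mathcal V_k$. The group $\mathcal V_k$ commutes with all jets whose value at $0$ is $I$. Therefore $x_+^ny_+^nx_-^ny_-^n$ is the element $n^2f_1f_2[M,N]+O(n)$ of $\mathcal V_k$. Both signs of $M$ are allowed, so no nonzero functional is nonnegative on $\Sigma^k\cap\mathcal V_k$. Lemma III.1 completes the induction. $\square$

### B. Robust Controllability for General Control Sets

Lemma III.3 gives compensation to every order. We now obtain a ball that does not depend on the accuracy.

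Fix an integer $s>d$, whose value will be chosen later. For a matrix function on a ball and $\lambda\ge1$, put

$$\|f\|_\lambda=\sum_{|\alpha|\le s}\frac{\sup|\partial^\alpha f|}{\alpha!\,\lambda^{|\alpha|}},$$

where $|\cdot|$ is the operator norm. This norm is submultiplicative and nonincreasing in $\lambda$. The constants $C$ below may depend on $s$ and on the fixed data. They do not depend on $\lambda,m,\varepsilon,\delta$ or the propagator $W$.

Fix $u\in U$ with $F(0,u)\ne0$, and write $F=F(\cdot,u)$. Given a finite list of triples $(g,p,g')\in\mathcal S^3$, we call

$$\operatorname{Ad}(gp^kg')F,\qquad k\in\mathbb Z,\ |k|\le m,$$

the *elementary fields of order $m$*. Given also an integer $D$, let $\mathcal Q_m$ be the list of all brackets $[Y_1,[Y_2,\dots,[Y_{D-1},Y_D]\dots]]$ of such fields. It has at most $Cm^D$ members.

**Lemma III.4.** *Suppose that (1) is first order controllable. The triples, an integer $D\ge2$ and a ball $\Theta_0$ centered at $0$ can be chosen, independently of $s$, so that the following hold on $\Theta_0$.*

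*i) For every middle entry $p$ of a triple, $\|p^k\|_m\le C$ when $|k|\le m$.*

*ii) For every ball $\Theta\subseteq\Theta_0$, the elementary fields of all orders generate a dense Lie subalgebra of $C^1(\Theta,\mathfrak g)$.*

*iii) Let $m\ge\lambda$ be even. Let $P=xp^ky$, where $|k|\le m$, $p$ is a middle entry, and $x,y$ belong to a fixed finite set of smooth $G$-valued maps. Let $E$ be a smooth $\mathfrak g$-valued map supported in $\Theta_0$, with $\|E\|_\lambda\le\varepsilon$. Then there are real numbers $c_Q$ such that*

$$|c_Q|\le Cm^d\varepsilon,\qquad \sup\Big|\operatorname{Ad}(P)E-\sum_{Q\in\mathcal Q_m}c_QQ\Big|\le Cm^d\varepsilon\,(\lambda/m)^s. \tag{5}$$

*Proof:* Choose $t_0\in T$ whose eigenvalues on the root spaces are distinct and different from $1$. Choose $H\in\mathfrak t$ on which no root vanishes. For $j=1,\dots,d$, take $p_j\in\mathcal S$ with the same first jet as $t_0e^{\theta_jH}$. Near $0$, each $p_j$ is smoothly conjugate into $T$. This gives i).

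The eigenvalues other than $1$ of the maps $\operatorname{Ad}p_j$ are smooth functions of modulus one. List them, over all $j$, as $e^{i\varphi_1},\dots,e^{i\varphi_N}$, with spectral projections $\Pi_1,\dots,\Pi_N$. By (2), the list can be ordered so that $\varphi_1,\dots,\varphi_d$ are coordinates near $0$.

Fix $\nu$, and let $p$ be the $p_j$ to which it belongs. The orbit $\operatorname{Ad}(G)F(0)$ spans $\mathfrak g$. So there is $g'\in\mathcal S$ for which $Y_\nu=\Pi_\nu\operatorname{Ad}(g')F$ is nonzero at $0$.

Take a smooth function on the unit circle that equals $1$ near $e^{i\varphi_\nu(0)}$ and $0$ near the other eigenvalues of $\operatorname{Ad}t_0$. Its Fourier coefficients $\chi_n$ decrease rapidly. Applying this function to $\operatorname{Ad}p$ gives, near $\theta=0$,

$$e^{ik\varphi_\nu}Y_\nu=\sum_{n\in\mathbb Z}\chi_n\operatorname{Ad}(p^{k+n}g')F. \tag{6}$$

The series converges in $C^1$. For $|k|\le m/2$, its terms with $|n|\le m/2$ have order $m$, and the other terms add up to $O(m^{-s})$ uniformly.

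Put $D=4N$, and let $\nu_1,\dots,\nu_D$ contain each index four times. Since $\mathfrak g_{\mathbb C}$ is simple, the $G$-orbit of any nonzero vector spans it. Working from the inside, we can therefore choose $g_1,\dots,g_D\in\mathcal S$ so that

$$R=\big[\operatorname{Ad}(g_1)Y_{\nu_1},\big[\operatorname{Ad}(g_2)Y_{\nu_2},\dots,\operatorname{Ad}(g_D)Y_{\nu_D}\big]\big]$$

is nonzero at $0$. Multiplying all the $g_i$ on the left by a common element of $\mathcal S$ conjugates $R$. Finitely many such choices give fields $R_\mu$ that form a basis of $\mathfrak g_{\mathbb C}$ at every point of a small ball $\Theta_0$. The list of triples consists of those just used.

An integer of modulus at most $2m$ is a sum of four integers of modulus at most $m/2$. Inserting (6) into the brackets therefore shows the following. For $\mathbf k\in\mathbb Z^N$ with $|\mathbf k|_\infty\le2m$, the field

$$e^{i\mathbf k\cdot\varphi}R_\mu \tag{7}$$

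is within $Cm^{-s}$ of a complex combination of $\mathcal Q_m$ with bounded coefficients. Using the full series (6), every field (7) lies in the $C^1$ closure of the complexified Lie algebra generated by the elementary fields. Trigonometric polynomials in $\varphi_1,\dots,\varphi_d$ are dense in $C^1(\Theta)$, which proves ii).

For iii), the spectral decomposition of $\operatorname{Ad}p$ writes $\operatorname{Ad}(P)E$ as a sum of boundedly many terms $fR_\mu$ and $e^{ik\varphi_\nu}fR_\mu$. Each scalar $f$ is supported in $\Theta_0$ and satisfies $\|f\|_\lambda\le C\varepsilon$.

Expand $f$ in a Fourier series in $\varphi_1,\dots,\varphi_d$. The coefficient with index $\mathbf n$ is at most $C\varepsilon\min\{1,(\lambda/|\mathbf n|)^s\}$. The terms with $|\mathbf n|_\infty>m$ thus contribute at most $Cm^d\varepsilon(\lambda/m)^s$. The remaining $O(m^d)$ terms give multiples of fields (7) with $|\mathbf k|_\infty\le2m$. Approximating these and taking real parts proves (5). $\square$

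The elementary fields involve inverses, which need not belong to $\mathcal S$. Let $w_1,\dots,w_\ell$ consist of $e^F$ and all entries of the triples. Call $W\in\mathcal S$ *complete* if $W=w_1\cdots w_\ell\,y$ with $y\in\mathcal S$. With $h_i=w_1\cdots w_{i-1}$, we then have

$$\bar w_i:=w_{i+1}\cdots w_\ell\,y\,h_i=w_i^{-1}\,h_i^{-1}Wh_i\in\mathcal S. \tag{8}$$

A complete propagator close to $I$ thus supplies approximate inverses of all the $w_i$. The next lemma uses them to improve $W$ itself.

**Lemma III.5.** *In the setting of Lemma III.4, there is $L\ge1$, depending only on $d$ and $D$, with the following property. Let $W$ be complete, with $\|W-I\|_\lambda\le\varepsilon$ on a ball in $\Theta_0$ of radius $\delta\ge2/\lambda$. Let $m\ge\lambda$ be even, with $m^L\varepsilon^{1/D}$ sufficiently small. Then there is a complete $W'$ such that, on the concentric ball of radius $\delta-1/\lambda$,*

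$$\|W'\|_m\le C,\qquad \sup|W'-I|\le Cm^L\varepsilon\big(\varepsilon^{1/D}+(\lambda/m)^s\big). \tag{9}$$

*Proof:* We first build a correcting word that uses inverses. For an elementary field $Y$ of order $m$ and $|t|\le1$,

$$e^{tY}=g\,p^k g'\,e^{(1+t)F}\,(e^F)^{-1}g'^{-1}p^{-k}g^{-1}. \tag{10}$$

This is a word of $O(m)$ letters. Each letter is some $w_i^{\pm1}$ or is $e^{(1+t)F}\in\mathcal S$.

For $Q\in\mathcal Q_m$ and a small real number $c_Q$, form the nested group commutator of the words (10) that correspond to the entries of $Q$. Take $t=|c_Q|^{1/D}$, changing its sign in the outermost entry if $c_Q<0$. Always write the inverse of $e^{tY}$ as the word (10) with $-t$. The commutator equals

$$I+c_QQ+O(|c_Q|^{1+1/D}).$$

Let $\Gamma(c)$ be the product of these commutators over *all* $Q\in\mathcal Q_m$, in a fixed order, including those with $c_Q=0$. It has $O(m^{D+1})$ letters. The positions of its inverse letters do not depend on $c$.

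Next replace every letter $w_i^{-1}$ by $\bar w_i$. This gives $\bar\Gamma(c)\in\mathcal S$, and $W'=W\bar\Gamma(c)$ is complete. By (8),

$$W'=W\,\prod_j\big(P_j(c)\,W\,P_j(c)^{-1}\big)\;\Gamma(c). \tag{11}$$

Here $j$ runs over the inverse letters. The factor $P_j(c)$ is the initial segment of $\Gamma(c)$ ending at the $j$th inverse letter, multiplied on the right by the corresponding $h_i^{-1}$.

At $c=0$ every block (10) equals $I$. Hence each $P_j(0)$ has the form $xp^ky$ of Lemma III.4 iii). Put $E=\log W$ and

$$\hat E=E+\sum_j\operatorname{Ad}(P_j(0))E.$$

This is the leading error of the whole word, and it does not depend on $c$.

Take a cutoff $\psi$ supported in the given ball, equal to $1$ on the smaller ball, with $\|\psi\|_\lambda\le C$. Apply Lemma III.4 iii) to $-\psi E$ for each term of $\hat E$, and add the results. We obtain coefficients such that, on the smaller ball,

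$$|c_Q|\le Cm^{d+D+1}\varepsilon,\qquad \sup\Big|\hat E+\sum_Qc_QQ\Big|\le Cm^{d+D+1}\varepsilon(\lambda/m)^s. \tag{12}$$

It remains to estimate the nonlinear terms. Put $t_*=\max|c_Q|^{1/D}$. For $L$ large enough, the hypothesis makes $m^Dt_*$ and $m^{D+1}\varepsilon$ small. The elementary fields and the maps $P_j(0)^{\pm1}$ are bounded in $\|\cdot\|_m$. Moreover, $P_j(c)P_j(0)^{-1}$ is a product of $O(m^D)$ factors $e^{tY}$ with $|t|\le t_*$. It therefore equals $I+O(m^Dt_*)$ in that norm.

Expanding (11) in the same norm gives

$$\Big\|W'-I-\hat E-\sum_Qc_QQ\Big\|_m\le C\Big(m^Dt_*^{D+1}+m^{2D+1}t_*\varepsilon+\big(m^Dt_*^D+m^{D+1}\varepsilon\big)^2\Big).$$

By (12), the right side is at most $Cm^L\varepsilon^{1+1/D}$ for a suitable $L=L(d,D)$. Also $\|\hat E+\sum c_QQ\|_m\le Cm^L\varepsilon$. Together with (12), these bounds prove (9). $\square$

**Theorem III.6.** *Let $G$ be as in Section II A, let $A,B_l$ be smooth, and let $U$ be arbitrary. System (1) is robustly controllable if and only if it is first order controllable.*

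*Proof:* Suppose that the system is robustly controllable. Then $\Sigma^1$ is dense in $J^1$. The generated Lie algebra is invariant under $\operatorname{Ad}\Sigma^1$, so it is an ideal. It projects onto $\mathfrak g$ and hence contains $[\mathfrak g,\mathcal V_1]=\mathcal V_1$. Thus the rank condition holds, and $\Sigma^1=J^1$.

Conversely, suppose that $\Sigma^1=J^1$. Put

$$\kappa=\frac1{3D},\qquad \eta=\frac{\kappa}{2L},\qquad s>\max\Big\{d,\frac4{\eta\kappa}\Big\}.$$

For a small $\varepsilon_0>0$, define

$$\varepsilon_{j+1}=\varepsilon_j^{1+\kappa},\qquad \lambda_j=\varepsilon_j^{-\eta},\qquad \delta_0=\frac4{\lambda_0},\qquad \delta_{j+1}=\delta_j-\frac1{\lambda_j}.$$

If $\varepsilon_0$ is small enough, then $\delta_j\ge2/\lambda_0$ for all $j$. We construct complete propagators $W_j$ with

$$\|W_j-I\|_{\lambda_j}\le\varepsilon_j\quad\text{on }|\theta|\le\delta_j. \tag{13}$$

Fix an integer $k>1/\eta$. Lemma III.3 gives a complete $W_0=I+O(|\theta|^k)$. On $|\theta|\le\delta_0$ we have $\|W_0-I\|_{\lambda_0}=O(\lambda_0^{-k})=O(\varepsilon_0^{\eta k})$. So (13) holds for $j=0$ when $\varepsilon_0$ is small.

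Assume (13), and write $\varepsilon=\varepsilon_j$. Let $m$ be the least even integer with $m\ge\varepsilon^{-\eta(1+\kappa/2)}$. Then

$$m^L\le C\varepsilon^{-\kappa},\qquad \varepsilon^{1/D}=\varepsilon^{3\kappa},\qquad (\lambda_j/m)^s\le\varepsilon^2.$$

Lemma III.5 gives a complete $W_{j+1}$ with $\|W_{j+1}\|_m\le C$ and $|W_{j+1}-I|\le C\varepsilon^{1+2\kappa}$ on $|\theta|\le\delta_{j+1}$.

This ball has radius at least $1/m$. Rescale by $m$ and apply, on unit balls, the interpolation inequality $\|f\|_{C^i}\le C\|f\|_{C^0}^{1-i/s}\|f\|_{C^s}^{i/s}$. For $|\alpha|\le s$ it gives

$$|\partial^\alpha(W_{j+1}-I)|\le C\varepsilon^{1+2\kappa}\big(m\varepsilon^{-2/s}\big)^{|\alpha|}\le C\varepsilon^{1+2\kappa}\lambda_{j+1}^{|\alpha|}.$$

Since $C\varepsilon^{1+2\kappa}\le\varepsilon_{j+1}$ for small $\varepsilon_0$, this proves (13) for $j+1$.

On the fixed ball $\Theta=\{|\theta|\le2/\lambda_0\}$ we now have $\|W_j-I\|_{C^1}\le C\varepsilon_j^{1-\eta}\to0$. By (8), every $w_i^{-1}$ lies in the closure $\bar{\mathcal S}$ of $\mathcal S$ in $C^1(\Theta,G)$. By (10), $\bar{\mathcal S}$ contains $e^{tY}$ for every elementary field $Y$ and every real $t$.

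The Trotter and commutator formulas, together with Lemma III.4 ii), show that $\bar{\mathcal S}$ contains $\exp C^1(\Theta,\mathfrak g)$. This set generates the connected group $C^1(\Theta,G)$. $\square$

The problem is now finite dimensional, and its obstructions can be identified.

**Theorem III.7.** *Under the hypotheses of Theorem III.6, system (1) is robustly controllable if and only if the nominal system is controllable on $G$ and*

*i) no direction is trivial, in the case $Z=0$;*

*ii) no direction is monotone, in the case that $G$ is of Hermitian type.*

*Proof:* Suppose that $\Sigma^1=J^1$. Then the nominal system is controllable. No direction $\xi$ is trivial, since otherwise $w(0)=I$ would force $v(w)\xi=0$. If $Z\neq0$, take a regular $t_0\in T$ and $w\in\mathcal S$ with the first jet of $t_0e^{-(\xi\cdot\theta)Z}$. Then $\partial_\xi\rho_w(0)<0$, so $\xi$ is not monotone.

Conversely, assume the stated conditions. In both cases no direction is trivial, so $\Sigma^1$ has nonempty interior by Lemma III.2. Let $\mathcal K$ be the closed convex cone generated by $\Sigma^1\cap\mathcal V_1$. It has nonempty interior by Lemma III.1.

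The cone $\mathcal K$ is $\operatorname{Ad}G$-invariant. Indeed, take $x,y,w\in\mathcal S$ with $x(0)=g$, $y(0)=g^{-1}$ and $w(0)=I$. By (4), $v(xw^ny)=n\operatorname{Ad}(g)v(w)+O(1)$.

Suppose that $\Sigma^1\ne J^1$. By Lemma III.1, some nonzero functional is nonnegative on $\mathcal K$. Its average over $K$ is positive on the interior of $\mathcal K$, and so is nonzero. Being $K$-invariant, the average has the form $v\mapsto(Z,v\xi)$ with $\xi\ne0$. This is impossible if $Z=0$.

If $Z\ne0$, take any $w=he^\sigma h^{-1}\in\mathcal S$ with $w(0)$ regular elliptic. Since $\Sigma^1$ has interior and projects onto $G$, every compact subset of $G$ is covered by the projection of a bounded subset of $\Sigma^1$. Hence there are $y_n\in\mathcal S$ with bounded first jets and $y_n(0)=w(0)^{-n}$. Equations (2) and (4) give

$$v(y_nw^n)=n\operatorname{Ad}(h(0))\,d\sigma(0)+O(1).$$

By invariance, $d\sigma(0)\in\mathcal K$, and so $\partial_\xi\rho_w(0)\ge0$. Thus $\xi$ is monotone, a contradiction. Theorem III.6 completes the proof. $\square$

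**Remark:** The theorem allows bounded and bang-bang controls. Part i) says that a controllable system on $SU(n)$ is robust against every smooth uncertainty in which no direction is an infinitesimal change of basis. For a controllable system on $SU(1,1)$ with $d=1$, part ii) holds as soon as two admissible constant controls give elliptic Hamiltonians whose signed frequencies have derivatives of opposite signs.

### C. Robust Controllability for the Single-Input Case

Now let $G=SU(1,1)$, $r=1$ and $U=\mathbb R$:

$$\dot X=[A(\theta)+u(t)B(\theta)]X. \tag{14}$$

Put

$$a=\langle A,A\rangle,\qquad b=\langle A,B\rangle,\qquad c=\langle B,B\rangle,\qquad \Delta=b^2-ac,$$

$$q(u)=a+2bu+cu^2,\qquad \Omega=\{u\in\mathbb R:q(u)<0\}.$$

By Table I of [2], a single system is controllable if and only if $\Delta>0$. In that case $q$ has two roots $u_-<u_+$ if $c\ne0$, and one root $u_0$ if $c=0$. These roots are simple, so they continue smoothly in $\theta$.

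Call a system with $\Delta>0$ *positively oriented* if either $c<0$ and $B$ is forward, or $c\ge0$ and $A+uB$ is forward for $u\in\Omega$. Complex conjugation of matrices preserves $a,b,c$ and all controllability properties, and it reverses the orientation. We may therefore assume positive orientation.

Put $\beta=\sqrt{|c|}$, $\bar u=(u_++u_-)/2$ and $\gamma=(u_+-u_-)/2$. Up to conjugation (see the Appendix),

$$A+uB=\begin{cases}\beta\,[\gamma K_z+(u-\bar u)K_x], & c>0,\\[2pt] \tfrac\beta2\,[(u-u_-)(K_z+K_x)+(u-u_+)(K_z-K_x)], & c<0,\\[2pt] -\operatorname{sgn}(b)(u-u_0)(K_z+K_x)+\tfrac12\sqrt\Delta\,(K_z-K_x), & c=0.\end{cases} \tag{15}$$

The group acts on the circle $\mathbb R\cup\{\infty\}$, with $K_z$ and $K_x$ generating $\dot z=(1+z^2)/2$ and $\dot z=z$. Forward elements give nonnegative vector fields.

A trajectory from $I$ determines a lift of its endpoint to the universal cover of $G$. It therefore has a real Poincaré rotation number, which we normalize to be $t$ for $e^{tK_z}$. This number is continuous on the cover and invariant under orientation-preserving changes of coordinate on the circle. Near a regular elliptic propagator, it differs from $\rho_w$ by a constant.

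**Definition 3:** Let two systems have $\Delta>0$. System 1 *precedes* system 2 if one of the following holds:

- $0<c_1\le c_2$ and $\Omega_1\subseteq\Omega_2$;
- $c_1=c_2<0$, and $u_{\pm,2}\le u_{\pm,1}$ for both signs;
- $c_1=c_2=0$, $\Delta_1\le\Delta_2$ and $\Omega_1\subseteq\Omega_2$.

**Lemma III.8.** *If both systems are positively oriented and system 1 precedes system 2, then under every common control the rotation number of system 1 is at most that of system 2.*

*Proof:* For $c\le0$, the difference of the two Hamiltonians in (15) is forward. The vector fields are therefore ordered, and so are the lifted flows. This is Sturm's comparison argument.

For $c>0$, use in each system its own coordinate $\zeta=\operatorname{sgn}(z)|z|^{1/\beta}$. Away from $0$ and $\infty$,

$$\dot\zeta=f(\zeta):=\gamma|\zeta|\cosh(\beta\log|\zeta|)+(u-\bar u)\zeta.$$

The hypotheses say that $\beta_1\le\beta_2$ and $\gamma_2-\gamma_1\ge|\bar u_2-\bar u_1|$. Hence $f_1\le f_2$, and the first lifted solution cannot overtake the second at any point other than $0$ or $\infty$.

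Both flows cross these two points in the positive direction. For a constant control, the time needed to travel from one of them to a nearby point is $\int d\zeta/f_i$, which is no larger for system 2. Overtaking is thus impossible there as well. $\square$

**Theorem III.9.** *Let $A,B$ be continuous on a compact connected set $\Theta$, with $\Delta>0$ and $\operatorname{sgn}c$ constant. If the member at some $\theta_1$ precedes the member at some $\theta_2\ne\theta_1$, then (14) is not uniformly controllable on $\Theta$.*

*Proof:* The orientation is constant on $\Theta$, and we may take it to be positive. Choose a continuous function $f$ with $f(\theta_1)=1$ and $f(\theta_2)=0$.

Suppose that a propagator is uniformly close to $e^{fK_z}$. Since $\Theta$ is connected, its lift is close to the lift of $e^{fK_z}$ times a single central element. Its rotation number is then close to $f$ plus a constant. This contradicts Lemma III.8. $\square$

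The infinitesimal form of this obstruction turns out to be the only one.

**Theorem III.10.** *For smooth $A,B$ and $U=\mathbb R$, system (14) is robustly controllable if and only if $\Delta(0)>0$ and no direction $\xi\ne0$ satisfies the conditions in the applicable row of Table I.*

**Table I.** Obstructing directions for system (14). A prime denotes $\partial_\xi$ at $\theta=0$.

| Type of $B(0)$ | The set $\Omega$ | Conditions on $\xi$ |
|---|---|---|
| Hyperbolic, $c>0$ | $(u_-,u_+)$ | $c'\ge0,\quad u_-'\le0,\quad u_+'\ge0$ |
| Elliptic, $c<0$ | $\mathbb R\setminus[u_-,u_+]$ | $c'=0,\quad u_-'\le0,\quad u_+'\le0$ |
| Parabolic, $c=0$ | $\{u:b(u-u_0)<0\}$ | $c'=0,\quad \Delta'\ge0,\quad bu_0'\ge0$ |

*Proof:* By Theorem III.7, it suffices to show that the table lists exactly the monotone directions of a positively oriented system.

Suppose that $\xi$ satisfies the conditions in the table. The identity $MN+NM=\frac12\langle M,N\rangle I$ shows that, for a fixed control, $\operatorname{Tr}w$ is an entire function of $a,b,c$. Since $\operatorname{Tr}w=2\cos(\rho_w/2)$, the derivative $\rho_w'$ depends only on the nominal system and on $a',b',c'$.

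We may therefore compute $\rho_w'$ along a path of normal forms (15) with these derivatives. Let $(\beta,u_-,u_+)$ vary linearly if $c\ne0$, and let $(\Delta,u_0)$ vary linearly if $c=0$. Earlier members of this path precede later ones. Lemma III.8 gives $\rho_w'\ge0$, so $\xi$ is monotone.

Conversely, let $\xi$ be monotone. Strong short pulses give $e^{\tau B}$, for every real $\tau$, as a $C^1$ limit of propagators. By the Trotter formula, the same is true of $e^{tH}$ for $t\ge0$, where

$$H=\cosh(\tau\operatorname{ad}B)A+uB.$$

Hence the signed frequency of $H$ has nonnegative derivative whenever $H(0)$ is elliptic. The same holds for $\pm B$ when $B(0)$ is elliptic. From $(\operatorname{ad}B)^2A=cA-bB$ we obtain

$$\langle H,H\rangle=q(u)-\Delta\,\frac{\sinh^2(\tau\sqrt c)}{c}. \tag{16}$$

The fraction is entire in $c$ and equals $\tau^2+c\tau^4/3+O(c^2)$. We also use that $q'(u_*)=-\partial_uq(u_*)\,u_*'$ at each root $u_*$.

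Let $c>0$. For $u\in\Omega$, $H$ is the average of two conjugates of $A+uB$, so it is forward and elliptic. Thus (16) has nonpositive derivative. Taking $\tau=0$ and $u\to u_\pm$ gives $u_-'\le0\le u_+'$. As $\tau\to\infty$, the derivative of the last product in (16) is a positive multiple of $(c'\tau+O(1))e^{2\tau\sqrt c}$. Hence $c'\ge0$.

Let $c<0$. The signed frequencies of $\pm B$ are $\pm\sqrt{-c}$, so $c'=0$. The matrix $A+uB$ is forward for $u>u_+$, and its negative is forward for $u<u_-$. Therefore $q'(u_+)\le0\le q'(u_-)$, which gives $u_\pm'\le0$.

Let $c=0$. As in the first case, (16) has nonpositive derivative for $u\in\Omega$. Letting $\tau\to\infty$ gives $c'\ge0$. Taking $\tau=0$ gives $a'+2b'u+c'u^2\le0$ on the half-line $\Omega$. Letting $|u|\to\infty$ in $\Omega$ gives first $c'=0$ and then $\Delta'=2bb'\ge0$. Letting $u\to u_0$ gives $bu_0'\ge0$. $\square$

**Remark:** System (14) is never robustly controllable when $d\ge3$. The linear map $\xi\mapsto(a',b',c')$ then has a kernel or is onto. In either case some $\xi\ne0$ satisfies the conditions in the table.

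### D. Robust Controllability for the Multi-Input Case

For $G$ of Hermitian type, put

$$\mathcal C=\{Y\in\mathfrak g:(Z,\operatorname{Ad}(g)Y)\ge0\text{ for all }g\in G\}.$$

For $SU(1,1)$ this is the forward cone. For $Sp(2n,\mathbb R)$ it is, up to sign, the cone of positive semidefinite quadratic Hamiltonians.

**Theorem III.11.** *Let $G$ be of Hermitian type, let $U=\mathbb R^r$, and suppose that $B_1(0),\dots,B_r(0)$ generate $\mathfrak g$. Then (1) fails to be robustly controllable if and only if there are $\xi\ne0$ and $M\in\mathfrak g$ such that, at $\theta=0$,*

$$\partial_\xi B_l=[M,B_l]\quad(l=1,\dots,r),\qquad \partial_\xi A-[M,A]\in\mathcal C.$$

*Proof:* The nominal system is controllable, so we must find the monotone directions. Restrict the parameter to the line through $\xi$. The closure of $\Sigma^1$ contains the jets of all $e^{\tau B_l}$. If the first condition has no solution $M$, these generate $J^1$ by Lemma III.2, and $\xi$ is not monotone.

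Otherwise, conjugate the family by $e^{-\theta M}$. This preserves rotation angles, makes $\partial_\xi B_l=0$, and changes the derivative of the drift to $A'=\partial_\xi A-[M,A]$.

If $A'\in\mathcal C$, then each $w^{-1}\partial_\xi w$ is an integral of conjugates of $A'$. By (3), $\xi$ is monotone.

If $A'\notin\mathcal C$, choose $g$ with $(Z,\operatorname{Ad}(g)A')<0$. The closure of $\Sigma^1$ contains all constant jets. By the Trotter formula it also contains the jet of $\exp t(H+\theta\operatorname{Ad}(g)A')$, for every $H\in\mathfrak t$ and $t>0$. For regular $H$ and small $t$, this map is regular elliptic at $0$. Its rotation angle has derivative $t(Z,\operatorname{Ad}(g)A')<0$, so $\xi$ is not monotone. $\square$

## IV. RELATION BETWEEN ROBUST AND UNIFORM CONTROLLABILITY

Robust controllability also requires approximation of the first derivatives in $\theta$. The next theorem shows that Table I remains the exact first order test when only uniform approximation is required.

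**Theorem IV.1.** *Suppose that $\Delta(0)>0$. System (14) is robustly controllable if and only if every smooth family with the same first jet of $(A,B)$ at $0$ is uniformly controllable on some ball centered at $0$.*

*Proof:* Robust controllability depends only on that jet, by Theorem III.6. This gives one implication.

For the other, let $\xi$ be an obstructing direction. Take the path of normal forms used in the proof of Theorem III.10. The differential of $(a,b,c)$ has rank three on the six dimensional space of pairs $(A,B)$. Its kernel is the three dimensional space of infinitesimal conjugations. After a smooth conjugation, the path therefore gives a family $\hat F(t,u)=F(t\xi,u)+O(t^2)$.

Choose a linear function $t(\theta)$ with $t(\xi)=1$. The family

$$F(\theta,u)+\hat F(t(\theta),u)-F(t(\theta)\xi,u)$$

has the same first jet as $F$ and agrees with $\hat F$ on the line through $\xi$. By Theorem III.9 it is not uniformly controllable on any short segment of that line. Hence it is not uniformly controllable on any ball centered at $0$. $\square$

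The criteria involve only the Lie algebra, so they also apply to $SL(2,\mathbb R)$ and the connected group $SO_0(2,1)$. Moreover, let the quantum system act in an irreducible unitary representation of a covering group. Uniform convergence in $G$ on a ball then gives strong convergence of the quantum propagators, uniformly in $\theta$, up to phases that do not depend on $\theta$.

## V. EXAMPLES

**Example 1:** Consider the parametric amplifier of [2], now with uncertain frequency and coupling:

$$\dot X=[\omega(\theta)K_z+u(t)\beta(\theta)K_x]X,\qquad \omega,\beta>0,\quad \theta\in\mathbb R.$$

Every member is controllable, with $c=\beta^2$ and $u_\pm=\pm\omega/\beta$. By Theorem III.10, the family is robustly controllable if and only if

$$\beta'\,(\omega/\beta)'<0.$$

An error in the coupling alone can thus be removed to any accuracy. An error in the frequency alone prevents even uniform controllability, by Theorem III.9. A frequency error correlated with the coupling can be handled exactly when $(\log\omega)'/(\log\beta)'<1$.

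**Example 2:** The ball must in general be small. Take $B_1=K_x$, $B_2=K_y$, $U=\mathbb R^2$ and

$$A(\theta)=\cos\theta\,K_x+\sin\theta\,K_y+\tfrac12\theta K_z.$$

The derivative $A'(\theta)$ is always hyperbolic. By Theorem III.11, the family is robustly controllable near every parameter value.

However, $A(2\pi)-A(0)=\pi K_z$ is forward. The rotation numbers at $0$ and $2\pi$ are therefore ordered under every control. As in Theorem III.9, the family is not uniformly controllable on $[0,2\pi]$.

**Example 3:** Lipschitz dependence is not enough. Keep the controls of Example 2 and take

$$A(\theta)=\theta K_x+\tfrac12|\theta|K_z.$$

The difference of any two distinct drifts is hyperbolic. Nevertheless, the family is not uniformly controllable on any interval centered at $0$.

To see this, fix a control with nominal trajectory $X_t(0)$. Put $M=\int\operatorname{Ad}(X_t(0)^{-1})K_z\,dt$, and let $\tau$ be the $K_z$ coefficient of $M$. The map $Y(\theta)=X(0)^{-1}X(\theta)$ is the time-ordered exponential of $\operatorname{Ad}(X_t(0)^{-1})A(\theta)$. Since $K_z\pm K_x$ are forward, the norm of this generator has integral at most $C\tau|\theta|$. For $\tau|\theta|\le1$ it follows that

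$$|Y(\theta)-I|\le C\tau|\theta|,\qquad Y(\theta)+Y(-\theta)-2I=|\theta|M+O(\tau^2\theta^2).$$

Let a sequence of propagators converge uniformly. Suppose that the numbers $\tau$ are unbounded, and evaluate the second relation at $\theta=\epsilon/\tau$ for a small fixed $\epsilon$. Along a subsequence the left side tends to zero, while the right side stays bounded away from zero. This is a contradiction.

So the numbers $\tau$ are bounded, and the first relation makes the limit Lipschitz at $0$. In particular, the target $\exp(\sqrt{|\theta|}\,K_z)$ cannot be approximated.

## VI. CONCLUSION

For smooth families on a simple matrix group with a compact Cartan subgroup, controlling the first derivatives in the parameters is enough to control a fixed neighborhood of parameters to any accuracy. This holds for an arbitrary drift and an arbitrary set of control values. For a controllable nominal system on $SU(1,1)$ or $Sp(2n,\mathbb R)$, the only obstruction is monotonicity of the rotation angle. For one unbounded input on $SU(1,1)$, Table I makes it explicit.

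The criteria are local in the parameters. Theorem III.9 and Example 2 give obstructions on large parameter sets, but a necessary and sufficient condition for a prescribed large set is not obtained here.

## APPENDIX

We justify the normal forms (15). A direct computation shows that each right side of (15) has the same polynomial $q(u)$ as $A+uB$. Its drift and control terms therefore have the same Gram matrix as $A,B$.

Since $\Delta>0$, both pairs span nondegenerate planes of signature $(1,1)$. The isometry between these planes extends to $su(1,1)$. The sign of the extension on the orthogonal line can be chosen to make its determinant $1$.

Both pairs are positively oriented, so the extension preserves the forward cone. It therefore belongs to $SO_0(2,1)=\operatorname{Ad}SU(1,1)$, which gives the required conjugation.
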